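\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{A note on the limits of absolute performance guarantees for minimax bin-packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Vil\`a and Pereira gave a greedy heuristic for the one-dimensional minimax bin-packing problem with bin size constraints. They proved that its absolute error is at most the largest range of a set, and they observed that it does better when the sets are sorted by range. In this note, we determine up to a factor of two the best polynomial-time guarantee in terms of the \emph{third} largest range, $\rho$. The problem is strongly NP-hard even if all sets but two contain only the weights 0 and 2. Hence, unless P${}={}$NP, no polynomial-time algorithm has guarantee $c\rho$ for a constant $c<1/2$. Conversely, the sorted heuristic has guarantee $(1-1/B)\rho$, where $B$ is the number of bins. For integer weights, it is therefore exact when $\rho\le 1$, and it errs by at most one unit when $\rho=2$, which is best possible unless P${}={}$NP.

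\section{Introduction}\label{s1}

An instance of the one-dimensional minimax bin-packing problem with bin size constraints (MINIMAX\_BSC) consists of $T$ sets of $B$ items with non-negative weights. A solution forms $B$ groups (bins), each of which takes one item from every set, and its value is the weight of the heaviest group. This value is to be minimized. The \emph{range} of a set is the difference between its largest and its smallest weight. An algorithm has \emph{absolute guarantee} $g$ if its value never exceeds the optimum by more than $g$.

The problem models the assembly of test forms of similar difficulty \cite{Brusco,Linden}. It is also known as assembly line crew scheduling, and it is equivalent to makespan scheduling with bag constraints. Hsu \cite{Hsu} proved it NP-hard for three sets and gave an algorithm with ratio $2-1/B$, which Coffman and Yannakakis \cite{CY} improved to $3/2-1/(2B)$. Grage, Jansen and Klein \cite{GJK} obtained an efficient approximation scheme for the relative error. Haus \cite{Haus} solved the case in which all weights are 0 or 1. Recently, Chen and Hall \cite{CH} proved strong NP-hardness for three identical sets.

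Vil\`a and Pereira \cite{VP} studied the absolute error. Their heuristic takes the sets one at a time and gives the lighter items to the heavier groups. They proved that its absolute guarantee is the largest range $R$. They also reported, without an analysis, that it performs better if the sets are taken in non-increasing order of range. We show that sorting replaces $R$ by the third largest range $\rho$, which can be arbitrarily smaller. The question is then whether a slower algorithm can reduce the error to a small fraction of $\rho$.

The answer is positive when each set has a single non-zero item, which is makespan scheduling on identical machines. For that case, Buchem, Rohwedder, Vredeveld and Wiese \cite{BRVW} achieve error $\varepsilon R$ in polynomial time for every fixed $\varepsilon>0$, and Jansen, Ohnesorge and Schumacher \cite{JOS} give an efficient scheme. Theorem~12 of \cite{BRVW} allows a constant number of different machine capacities, so it also yields error $\varepsilon\rho$ after the two longest jobs have been placed.

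In this note, we show that the answer for the MINIMAX\_BSC is negative unless P${}={}$NP. Section~\ref{s2} proves that it is NP-hard to achieve guarantee $c\rho$ for any constant $c<1/2$, even on instances that can be perfectly balanced. As far as we know, the earlier hardness results give no gap that is a constant fraction of $\rho$. Section~\ref{s3} proves the guarantee $(1-1/B)\rho$ for the sorted heuristic and gives instances on which it is asymptotically attained under every order of the sets. Section~\ref{s4} states what remains open.

We write $\OPT$ for the optimal value and $W$ for the total weight, so that $\OPT\ge W/B$. We assume that $T\ge3$, adding sets of zeros if necessary. Ranges are counted with multiplicity in the definition of $\rho$. Finally, $u^+=\max\{u,0\}$.

\section{Complexity}\label{s2}

In this section, we show that the problem remains hard when only two sets have a range greater than 2, and we derive the lower bound on absolute guarantees.

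\medskip
\textbf{Theorem 1}. The following problems are strongly NP-complete for instances with integer weights.
\begin{itemize}
\item[(a)] Given an integer $C$ and an instance in which all sets but two have their weights in $\{0,2\}$, decide whether $\OPT\le C$.
\item[(b)] Given an instance in which $W/B$ is an integer and all sets but two have their weights in $\{0,1,2\}$, decide whether $\OPT=W/B$.
\end{itemize}

The two unrestricted sets will form independent switches, each acting on two groups. When a switch is off, both groups have an odd amount of free room, and items of weight 2 leave two units unused. Turning it on recovers these units, but it moves room from the group with less room to the group with more. This is harmful because a group can take only one item of each set. Choosing the switches is then a special unsplittable flow problem on a path. The general version of that problem is known to be strongly NP-hard \cite{BSW,CWMX}, but we give a direct reduction.

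\medskip
\textbf{Proof}. Both problems are in NP. We reduce from the following problem, which is NP-complete even if $U$ is bounded by a polynomial in $m$ \cite{GJ}.

\emph{Problem 3-PARTITION}. The input is a set $A$ of $3m$ elements with integer sizes $s(a)$, where $U/4<s(a)<U/2$ and the sizes add up to $mU$. The question is whether $A$ splits into parts $A_1,\dots,A_m$ of total size $U$ each. Every such part has three elements.

\medskip
\emph{Reduction}. Let $\mu_v$ be the number of elements of size $v$, and set
\[
M=m^2U+4m,\qquad D=2mMU,\qquad H=(U+m+1)D.
\]
For $1\le v\le U$, $a\in A$ and $1\le j\le m$, define
\begin{align*}
p_v&=vD, & \alpha_v&=Mv\mu_v, & d_{aj}&=s(a)(M-j),\\
q_j&=(U+j)D, & \beta_j&=U(M-j)+3,\\
q_0&=UD, & \beta_0&=Um(m+1)/2.
\end{align*}
The numbers $\alpha_v$, $\beta_0$, $\beta_j$ and $d_{aj}+1$ are all at most $D$, and
\begin{equation}\label{totals}
\sum_{v=1}^U\alpha_v=mMU,\qquad \sum_{j=0}^m\beta_j=mMU+3m.
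\end{equation}

Sets 1 and 2 are divided into $n=U+m+1+3m^2$ blocks, numbered from 1 to $n$ in any order. Let $Q=4H+1$ and $C=nQ+4H$. An item of set 1 in block $i$ has a label $\xi\in[0,2H]$ and weight $iQ+2H-\xi$. An item of set 2 in block $i$ has a label $\eta\in[0,2H]$ and weight $(n-i)Q+2H-\eta$. There are two kinds of blocks.
\begin{itemize}
\item For each of the $U+m+1$ indices of the list $p_1,\dots,p_U,q_0,\dots,q_m$, there is a \emph{fixed block} with one item in each set. If the corresponding entry is $u$, the labels are $\xi=2u$ and $\eta=0$.
\item For each $a\in A$ and $1\le j\le m$, there is a \emph{switch} $(a,j)$ with two items in each set. Writing $p=p_{s(a)}$, $q=q_j$ and $d=d_{aj}$, the labels in set 1 are $2(p-d)$ and $2q+1$, and those in set 2 are $2d+1$ and $0$.
\end{itemize}
Thus $B=U+m+1+6m^2$.

To define the other sets, let $z_1,\dots,z_B$ be the list that contains
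\begin{itemize}
\item $p_v-\alpha_v$ for $1\le v\le U$,
\item $q_j+\beta_j$ for $0\le j\le m$, and
\item the two numbers $p_{s(a)}$ and $q_j$ for each switch $(a,j)$.
\end{itemize}
These numbers lie in $[0,H]$. We add $H$ \emph{narrow} sets. The $t$-th of them has $n_t=|\{b:z_b\ge t\}|$ items of weight 2, and its other items have weight 0. Note that $n_1\ge\dots\ge n_H$ and that $n_1+\dots+n_h=\sum_b\min\{z_b,h\}$. The number of items and all weights are polynomial in $m$ and $U$.

\medskip
\emph{Step 1: pairing sets 1 and 2}. If an item of set 1 from block $i$ shares a group with an item of set 2 from a block $i'<i$, that group weighs at least $(n+1)Q>C$. The differences $i-i'$ add up to zero over all groups. Therefore, a solution of value at most $C$ pairs items only within blocks.

A pair from one block weighs $C-(\xi+\eta)$. We call $\xi+\eta$ the \emph{room} of its group. The \emph{capacity} of the group is $\lfloor(\xi+\eta)/2\rfloor$, the number of twos that fit in this room. The group of a fixed block has room $2u$ and capacity $u$. A switch can be paired in two ways:
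\begin{center}
\begin{tabular}{lll}
state & rooms & capacities\\ \hline
off & $2p+1,\ \ 2q+1$ & $p,\ \ q$\\
on & $2(p-d),\ \ 2(q+d+1)$ & $p-d,\ \ q+d+1$
\end{tabular}
\end{center}
The pairing is thus described by the set $S$ of switches that are on. Let $\kappa_1,\dots,\kappa_B$ be the resulting capacities, and let
\[
\Delta(h)=\sum_b\min\{\kappa_b,h\}-\sum_b\min\{z_b,h\}.
\]

\emph{Step 2: placing the narrow sets}. The pairing extends to a solution of value at most $C$ if and only if
\begin{equation}\label{GR}
\Delta(h)\ge0\qquad\text{for all integers }0\le h\le H.
\end{equation}
This is a form of the Gale--Ryser theorem \cite{Gale,Ryser}, and we recall the argument. The first $h$ narrow sets put at most $\min\{\kappa_b,h\}$ twos in group $b$, so \eqref{GR} is necessary.

For sufficiency, join a source to the $t$-th narrow set by an arc of capacity $n_t$, join every narrow set to every group by an arc of capacity 1, and join group $b$ to a sink by an arc of capacity $\kappa_b$. A cut that has the family $X$ of narrow sets on the source side has capacity at least $\sum_{t\notin X}n_t+\sum_b\min\{\kappa_b,|X|\}$. By \eqref{GR} and the monotonicity of $n_t$, this is at least $\sum_tn_t$. An integral maximum flow therefore places all the twos, and the zeros fill the remaining positions.

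We now compute $\Delta$. For an interval $I$, let $|I|_h$ be the length of $I\cap[0,h]$. If $0\le u\le u'$, then $\min\{u',h\}-\min\{u,h\}=|[u,u']|_h$. Comparing the lists $\kappa$ and $z$ block by block gives
\[
\Delta(h)=\sum_{v=1}^U\Lambda_v(h)+\sum_{j=0}^m\Gamma_j(h),
\]
where
\begin{align*}
\Lambda_v(h)&=|[p_v-\alpha_v,\,p_v]|_h-\sum_{(a,j)\in S:\ s(a)=v}|[p_v-d_{aj},\,p_v]|_h,\\
\Gamma_j(h)&=\sum_{a:\ (a,j)\in S}|[q_j,\,q_j+d_{aj}+1]|_h-|[q_j,\,q_j+\beta_j]|_h.
\end{align*}
The sum in $\Gamma_0$ is empty. The function $\Lambda_v$ is zero for $h\le p_v-D$ and constant for $h\ge p_v$. The function $\Gamma_j$ is zero for $h\le q_j$ and constant for $h\ge q_j+D$. In particular, \eqref{totals} gives
\begin{equation}\label{top}
\Delta(H)=|S|-3m.
\end{equation}

\emph{Step 3: from a partition to a solution}. Given a partition $A_1,\dots,A_m$, let $S=\{(a,j):a\in A_j\}$.

For each $v$, the $\mu_v$ switches of $S$ with $s(a)=v$ satisfy $\sum d_{aj}\le\alpha_v$. Hence, for $0\le e\le D$,
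\[
\Lambda_v(p_v-e)=(\alpha_v-e)^+-\sum(d_{aj}-e)^+\ge0.
\]
For each $j\ge1$, we have $\sum_{a\in A_j}(d_{aj}+1)=\beta_j$. Hence, for $0\le e\le D$,
\[
\Gamma_j(q_j+e)=\sum_{a\in A_j}\min\{d_{aj}+1,e\}-\min\{\beta_j,e\}\ge0.
\]
So $\Gamma_0$ is the only term of $\Delta$ that can be negative. It vanishes for $h\le q_0$, and it is never below $-\beta_0$. For $h\ge q_0=p_U$,
\[
\sum_v\Lambda_v(h)=mMU-\sum_{j=1}^mU(M-j)=\beta_0.
\]
Thus \eqref{GR} holds, and $\OPT\le C$.

\medskip
\emph{Step 4: from a solution to a partition}. Suppose that $S$ satisfies \eqref{GR}. We first show that $S$ uses every size the right number of times. Let $\nu_v$ be the number of switches $(a,j)\in S$ with $s(a)=v$, and let $\sigma_v=\sum_{u\le v}u\mu_u\le mU$. Since $d_{aj}\ge s(a)(M-m)$, the inequality $\Delta(p_v)\ge0$ gives
\[
\sum_{u\le v}u\nu_u\le\frac{M\sigma_v}{M-m}\le\sigma_v+\frac{m^2U}{M-m}<\sigma_v+1.
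\]
The integers $G_v=\sum_{u\le v}u(\mu_u-\nu_u)$ are therefore non-negative. Summation by parts gives
\[
3m-|S|=\sum_{v=1}^U(\mu_v-\nu_v)=\sum_{v=1}^{U-1}\Bigl(\frac1v-\frac1{v+1}\Bigr)G_v+\frac{G_U}{U}.
\]
By \eqref{GR} and \eqref{top}, the left side is at most zero. Hence every $G_v$ is zero. It follows that $\nu_v=\mu_v$ for all $v$, that $|S|=3m$, and that $\Delta(H)=0$.

Next, let $k_i$ be the number of switches $(a,i)\in S$, and let $\ell_i$ be the sum of their sizes $s(a)$. We know that $\sum_ik_i=3m$ and $\sum_i\ell_i=mU$. For $1\le j\le m$, we have $\Delta(q_j)=\Delta(H)-\sum_{i\ge j}\Gamma_i(H)$, so \eqref{GR} gives
\begin{equation}\label{suffix}
\sum_{i=j}^m\bigl[(M-i)(\ell_i-U)+k_i-3\bigr]\le0.
\end{equation}
Let $E_j=\sum_{i\ge j}(\ell_i-U)$. By \eqref{suffix},
\[
ME_j\le\sum_{i\ge j}i(\ell_i-U)+\sum_{i\ge j}(3-k_i)\le m^2U+3m<M,
\]
and so the integer $E_j$ is at most zero. On the other hand, \eqref{suffix} with $j=1$ reads $\sum_ii(\ell_i-U)\ge0$, and this sum equals $\sum_jE_j$. Therefore, every $E_j$ is zero, and $\ell_i=U$ for all $i$.

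Because $\nu_v=\mu_v$, there is a bijection from $S$ to $A$ that maps each switch $(a,j)$ to an element of size $s(a)$. The images of the switches with second index $j$ form a part $A_j$ of size $U$. This proves (a).

\medskip
\emph{Step 5: perfect balance}. For (b), add one more set, with $6m^2-6m$ items of weight 1 and all other items of weight 0. Let $\kappa^0$ be the total capacity when all switches are off. The total room is $2\kappa^0+6m^2$. By \eqref{totals}, the narrow sets weigh $2\sum_bz_b=2\kappa^0+6m$. The new set makes up the difference, so $W=BC$.

If a partition exists, the solution of Step 3 has $\Delta(H)=0$. As all capacities are at most $H$, every group then receives exactly as many twos as its capacity. The $2(3m^2-3m)$ groups of the switches that are off weigh $C-1$, and the other groups weigh $C$. Giving the ones to the former yields $\OPT=W/B$. Conversely, if $\OPT=W/B=C$, we delete the new set and apply Steps 1, 2 and 4. $\Box$

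\medskip
\textbf{Corollary 1}. Let $c<1/2$ be a constant. Unless P${}={}$NP, no polynomial-time algorithm has absolute guarantee $c\rho$. This holds even if the guarantee is required only on instances with polynomially bounded integer weights and $\OPT=W/B$.

\textbf{Proof}. The instances of Theorem 1(b) have $\rho\le2$, so $c\rho<1$. On a ``Yes'' instance, such an algorithm must return a solution of value exactly $W/B$. Running it for its polynomial time bound and checking the output would decide the problem. $\Box$

\section{Evaluation of the sorted heuristic}\label{s3}

We now show that the heuristic of \cite{VP} comes within a factor of two of this bound. Only the choice of the first two sets matters for the proof.

\medskip
\noindent\textbf{Algorithm 1} (Vil\`a and Pereira, with the two widest sets first).\\
Step 1. Number the sets so that sets 1 and 2 have the two largest ranges. Start with empty groups.\\
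Step 2. For $t=1,\dots,T$, give the $b$-th lightest item of set $t$ to the $b$-th heaviest group, for all $1\le b\le B$ simultaneously. Ties are broken arbitrarily.

\medskip
The running time is $O(TB\log B)$, as in \cite{VP}.

\medskip
\textbf{Theorem 2}. The value $Z$ of Algorithm 1 satisfies $Z\le\OPT+(1-1/B)\rho$.

\medskip
The proof in \cite{VP} bounds the difference between the heaviest and the lightest group. That difference can be much larger than $\rho$, even in an optimal solution. Instead, we trace the heaviest group backwards through the run and find a number $k$ such that every solution has $k$ groups that are heavy on average.

\medskip
\textbf{Proof}. Let $x_b^t$ be the weight of the item that group $b$ receives from set $t$, and let $W_b^t=x_b^1+\dots+x_b^t$. Step 2 ensures that
\begin{equation}\label{opp}
x_b^t<x_j^t\quad\Longrightarrow\quad W_b^{t-1}\ge W_j^{t-1}.
\end{equation}

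First, we recall a classical rearrangement inequality \cite{Day}. For every $k$, the opposite ordering of sets 1 and 2 minimizes the total of the $k$ largest pair sums. Indeed, the $k$ largest entries of a vector $u$ add up to $\min_h\{kh+\sum_b(u_b-h)^+\}$. If $x<x'$ and $y<y'$, replacing the pairs $(x,y),(x',y')$ by $(x,y'),(x',y)$ does not increase $\sum_b(u_b-h)^+$, by convexity. Each such exchange decreases $\sum_bu_b^2$, so finitely many of them lead to the opposite ordering.

Second, we define thresholds $\theta_t$ and sets of groups $K_t=\{b:W_b^t\ge\theta_t\}$, going backwards in time. Let $\theta_T=Z$. For $t=T,\dots,3$, let
\[
c_t=\max_{b\in K_t}x_b^t,\qquad \theta_{t-1}=\theta_t-c_t.
\]
The excess $e_b^t=W_b^t-\theta_t$ satisfies $e_b^t=e_b^{t-1}+x_b^t-c_t$. The following statements hold for $t\ge3$.
\begin{itemize}
\item[(i)] $K_t\subseteq K_{t-1}$, because $b\in K_t$ implies $e_b^t\ge0$ and $x_b^t\le c_t$. As $K_T$ is non-empty, every $c_t$ is well defined.
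\item[(ii)] If $b\in K_{t-1}$, then $x_b^t\le c_t$. Otherwise, $e_b^t>0$ and $b\in K_t$, against the choice of $c_t$.
\item[(iii)] If $x_b^t<c_t$, then $b\in K_{t-1}$. To see this, take $j\in K_t$ with $x_j^t=c_t$ and apply \eqref{opp} and (i).
\end{itemize}
Let $\delta_t=\sum_{b=1}^B(c_t-x_b^t)^+$. By (ii) and (iii),
\[
\delta_t=\sum_{b\in K_{t-1}}(c_t-x_b^t)=\sum_{b\in K_{t-1}}(e_b^{t-1}-e_b^t).
\]

Let $k=|K_2|$. For $b\in K_2$, let $\tau(b)$ be the first $t\ge3$ with $b\notin K_t$, or $T$ if there is none. If $b\in K_T$, then $e_b^{\tau(b)}=0$, and at least one group is of this kind. Otherwise, $e_b^{\tau(b)}\ge-\rho$. This is because the excess was non-negative one step earlier, and $x_b^t$ and $c_t$ are weights of the same set, whose range is at most $\rho$ for $t\ge3$. By (i), the sums telescope:
\begin{equation}\label{tele}
\sum_{t=3}^T\delta_t=\sum_{b\in K_2}\bigl(e_b^2-e_b^{\tau(b)}\bigr)\le\sum_{b\in K_2}e_b^2+(k-1)\rho.
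\end{equation}

Finally, consider an optimal solution, and select the $k$ groups that receive the most weight from sets 1 and 2. By the rearrangement inequality, these two sets contribute at least $\sum_{b\in K_2}W_b^2=k\theta_2+\sum_{b\in K_2}e_b^2$ to the selected groups. For $t\ge3$, any $k$ items of set $t$ weigh at least $kc_t-\delta_t$. Since $\theta_2+c_3+\dots+c_T=Z$, inequality \eqref{tele} gives
\[
k\cdot\OPT\ge kZ+\sum_{b\in K_2}e_b^2-\sum_{t=3}^T\delta_t\ge kZ-(k-1)\rho.
\]
The claim follows because $k\le B$. $\Box$

\medskip
\textbf{Corollary 2}. Suppose that the weights are integers. If $\rho\le1$, Algorithm 1 is exact. If $\rho=2$, its error is at most 1, and no polynomial-time algorithm has a smaller guarantee on these instances unless P${}={}$NP.

\textbf{Proof}. The error is an integer that is at most $(1-1/B)\rho$. By Theorem 1, solving all instances with $\rho\le2$ exactly is NP-hard, and those with $\rho\le1$ are solved by Algorithm 1. $\Box$

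\medskip
The first statement extends the zero-one case of \cite{Haus} by allowing two arbitrary integer sets. The next example shows that no ordering rule gives the heuristic a guarantee $c\rho$ with a constant $c<1$.

\medskip
\textbf{Theorem 3}. For every $T\ge3$, there is an instance with $T$ sets and $\OPT=\rho=R$ on which Step 2 has error at least $(1-2/T)\rho$, for every order of the sets and every way of breaking ties.

\textbf{Proof}. Let $B=T^2$. All sets are equal, and each has one item of weight $T$, $T-1$ items of weight 0 and $B-T$ items of weight 1. Thus $\rho=R=T$. If $T$ groups each take one heavy item and $T-1$ zeros, and the other groups take only ones, then all groups weigh $T$. Hence $\OPT=T$.

We claim that every group weighs at least $t-1$ after $t\le T-1$ sets. This is trivial for $t=0$. Suppose that it holds for some $t\le T-2$. At most $t(T-1)$ groups have received a zero, so at least $T-1$ groups weigh $t$ or more. The zeros of the next set therefore go to groups of weight at least $t$, and every other group gains at least 1. This proves the claim. The heavy item of the last set then joins a group of weight at least $T-2$, and the value is at least $2T-2$. $\Box$

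\medskip
\textbf{Observation 1}. The same factor of two appears if the objective is the difference between the heaviest and the lightest group. In the instances of Theorem 1(b), this difference is either 0 or at least 2. So no polynomial-time algorithm has guarantee $c\rho$ for a constant $c<1$, unless P${}={}$NP. In the other direction, property \eqref{opp} is preserved when all weights are negated, and the proof of Theorem 2 does not use their signs. Hence the lightest group of Algorithm 1 is within $(1-1/B)\rho$ of the largest possible minimum, and the algorithm has guarantee $2(1-1/B)\rho$ for the difference. $\Box$

\section{Conclusions}\label{s4}

Sorting the sets lowers the guarantee of the heuristic of Vil\`a and Pereira from the largest range to the third largest. The fourth largest range cannot be used instead unless P${}={}$NP, because it is zero when a set of zeros is added to a hard instance with three sets \cite{Hsu}. In terms of the third largest range, no polynomial-time algorithm improves on the heuristic by more than a factor of two, under the same assumption. This applies in particular to any polynomially long run of a deterministic improvement method that starts from its solution. For integer weights, the boundary is exact: the case $\rho=1$ is solved by the heuristic, and the case $\rho=2$ is strongly NP-hard.

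We have not determined the best constant. Unless P${}={}$NP, the infimum of the constants $c$ for which guarantee $c\rho$ is achievable in polynomial time lies in $[1/2,1]$. By Theorem 3, a constant below 1 would require more than a new order of the sets. Note also that $R$ is much larger than $\rho$ in our hard instances, so Theorem 1 does not exclude a guarantee of $\varepsilon R$ for fixed $\varepsilon>0$.

\begin{thebibliography}{99}

\bibitem{BSW} P. Bonsma, J. Schulz, A. Wiese. A constant factor approximation algorithm for unsplittable flow on paths. arXiv:1102.3643.

\bibitem{Brusco} M. J. Brusco, H. F. K\"ohn, D. Steinley. Exact and approximate methods for a one-dimensional minimax bin-packing problem. \emph{Ann. Oper. Res.} 206:611--626, 2013.

\bibitem{BRVW} M. Buchem, L. Rohwedder, T. Vredeveld, A. Wiese. Additive approximation schemes for load balancing problems. ICALP 2021. Full version: arXiv:2007.09333.

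\bibitem{CH} Z.-L. Chen, N. G. Hall. Class symmetry in multidimensional matching: complexity and approximability. arXiv:2612.24779, 2026.

\bibitem{CWMX} M. Chrobak, G. J. Woeginger, K. Makino, H. Xu. Caching is hard, even in the fault model. ESA 2010, LNCS 6346, 195--206.

\bibitem{CY} E. G. Coffman, M. Yannakakis. Permuting elements within columns of a matrix in order to minimize maximum row sum. \emph{Math. Oper. Res.} 9:384--390, 1984.

\bibitem{Day} P. W. Day. Rearrangement inequalities. \emph{Canad. J. Math.} 24:930--943, 1972.

\bibitem{Gale} D. Gale. A theorem on flows in networks. \emph{Pacific J. Math.} 7:1073--1082, 1957.

\bibitem{GJ} M. R. Garey, D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{GJK} K. Grage, K. Jansen, K.-M. Klein. An EPTAS for machine scheduling with bag-constraints. arXiv:1810.07510, 2018.

\bibitem{Haus} U.-U. Haus. Bounding stochastic dependence, complete mixability of matrices, and multidimensional bottleneck assignment problems. arXiv:1407.6475, 2014.

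\bibitem{Hsu} W.-L. Hsu. Approximation algorithms for the assembly line crew scheduling problem. \emph{Math. Oper. Res.} 9:376--383, 1984.

\bibitem{JOS} K. Jansen, F. Ohnesorge, B. Schumacher. A constructive FPT algorithm for integer cone optimization with convex costs. arXiv:2609.31328, 2026.

\bibitem{Ryser} H. J. Ryser. Combinatorial properties of matrices of zeros and ones. \emph{Canad. J. Math.} 9:371--377, 1957.

\bibitem{Linden} W. J. van der Linden. \emph{Linear Models for Optimal Test Design}. Springer, 2005.

\bibitem{VP} M. Vil\`a, J. Pereira. A note on ``Exact and approximate methods for a one-dimensional minimax bin-packing problem''. arXiv preprint, February 2014.

\end{thebibliography}

\end{document}
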